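\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Hol}{\mathcal{H}^{\alpha}}
\newcommand{\NN}{\mathcal{NN}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\newcommand{\step}[2]{\par\medskip\noindent\textbf{Step #1:} #2\par\smallskip}
\newcommand{\case}[2]{\par\medskip\noindent\textbf{Case #1:} #2\par\smallskip}

\title{Deep Network Approximation Near a Manifold:\\
Sharp Asymptotics in the Ratio of Width to Dimension}
\author{Claude}
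\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shen, Yang, and Zhang bounded the error of ReLU networks on the
$\eps$-neighborhood of a manifold in $\R^d$ by two terms, one of which does not
decrease with the depth. We find the best form of this term as $d\to\infty$,
including its leading constant. Consider $k$-dimensional manifolds with a fixed
lower bound on the reach and a fixed upper bound on the volume. The worst-case
uniform error of width $N$ and depth $L$ over $1$-Lipschitz functions is
\[
(1+o(1))\,\frac{\eps}{\sqrt{1+\min\{N/d,1\}}},
\]
provided that $N,L\to\infty$, $\eps^{-k}\gg d$, and
$d\eps^{-k}\ll N^2L^2=e^{o(d)}$. A different law holds when the volume may grow.
For an explicit closed curve of length at most $d$, with $\ln d\ll N\le d$ and,
for example, $\eps=1/d$ and $L=d^7$, the error is
$(1+o(1))\,\eps\sqrt{\max\{d/N-1,\ d/(2N)\}}$, and no set with comparable
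covering numbers is worse. Both laws extend to H\"older functions. We also show
that the factor $d$ in the size condition is necessary, up to a logarithm, when
$N\asymp d$ and $\eps^{-k}\ge d^3$.
\end{abstract}

\section{Introduction}

The approximation power of ReLU feed-forward neural networks (FNNs) in a fixed
dimension $d$ is well understood. Following work of Yarotsky \cite{Yar} on narrow
networks, Shen, Yang, and Zhang \cite{SYZ} approximated any $f\in C([0,1]^d)$ with
modulus of continuity $\omega_f$ to within $19\sqrt d\,\omega_f((NL)^{-2/d})$,
using width $O(N)$ and depth $O(L)$. They later gained a logarithmic factor
\cite{SYZ2}.

These rates are of little use for large $d$. The paper \cite{SYZ} therefore also
treats inputs within distance $\eps$ of a $k$-dimensional manifold. It projects
the input at random to dimension $d_\delta=O(k\delta^{-2}\ln(d/\delta))$ and
applies an FNN to the projection. Its Theorem 1.2 gives the uniform error
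\begin{equation}\label{eq:SYZ}
2\omega_f\Big(\tfrac{2\eps}{1-\delta}\sqrt{\tfrac{d}{d_\delta}}+2\eps\Big)
+19\sqrt d\,\omega_f\Big(\tfrac{2\sqrt d}{(1-\delta)\sqrt{d_\delta}}
(NL)^{-2/d_\delta}\Big).
\end{equation}
The first term is a floor that does not decrease with $N$ or $L$. This paper asks
how low the floor can be pushed by a network of given width whose size is not
exponential in $d$.

Later work has mainly addressed the second term. Jiao, Shen, Lin, and Huang
\cite{JSLH} extended the projection argument to smoother targets. Cloninger and
Klock \cite{CK} treated thick neighborhoods for targets that are constant in the
normal directions. Nagler and Langer \cite{NL} obtained the intrinsic rate from a
covering bound at a single scale. For H\"older functions of order $\alpha$, this
reaches errors of order $\eps^\alpha$ on the neighborhood, with constants in the
width and in the error that depend on $d$.

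The closest results on the floor concern robust memorization, where the target is
constant on each of $n$ balls of radius $\eps$. Egosi, Yehudai, and Shamir
\cite{EYS} showed that width $N<d$ suffices if differently labeled centers are
separated by a multiple of $\eps\sqrt{d/N}\,n^{O(1/N)}$. Kim, Moon, and Yun
\cite{KMY} showed that the order $\eps\sqrt{d/N}$ is necessary when $n>d$. A
general target also varies inside each ball, and its level sets have arbitrary
shapes. To our knowledge, the resulting error has not been determined.

We make three contributions, under the assumptions stated in the theorems below.
\begin{enumerate}
\item For manifolds of bounded geometry we find the floor as a function of $N/d$.
For Lipschitz targets it decreases continuously from $\eps$ to $\eps/\sqrt2$ as
$N/d$ goes from $0$ to $1$, and then stays constant.
\item We find the largest possible floor among sets with moderate covering
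numbers. It is attained by a smooth curve, and its formula changes at $N=d/2$.
The curve shows that the factor $\sqrt{d/d_\delta}$ in \eqref{eq:SYZ} cannot be
avoided by any method that first projects linearly to dimension $d_\delta$.
\item We prove lower bounds on the network size needed to go below $\eps$ and
below $\eps/\sqrt2$.
\end{enumerate}

For a compact set $\M\subseteq\R^d$, let
$\M_\eps=\{x\in\R^d:\dist(x,\M)\le\eps\}$. This is the neighborhood used in
\cite{SYZ} whenever $\M\subseteq[\eps,1-\eps]^d$. Fix $\alpha\in(0,1]$, and let
$\Hol$ consist of the functions on $\R^d$ with $|f(x)-f(y)|\le|x-y|^\alpha$ in the
Euclidean norm. Let $\NN(N,L)$ be the class of ReLU FNNs with at most $L$ hidden
layers, each with at most $N$ neurons. The weights are arbitrary real numbers.
Define
\[
\Err=\Err(\M,\eps;N,L)=\sup_{f\in\Hol}\ \inf_{\phi\in\NN(N,L)}
\|f-\phi\|_{L^\infty(\M_\eps)}.
\]
Our results involve the two functions
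\begin{equation}\label{eq:s}
s_1(\rho)=\frac{2}{\sqrt{1+\rho}},\qquad
s_2(\rho)=\sqrt{\max\Big\{\frac4\rho-4,\ \frac2\rho\Big\}},\qquad 0<\rho\le1,
\end{equation}
extended by $s_1(\rho)=s_2(\rho)=\sqrt2$ for $\rho\ge1$. For $k\ge1$, let
$\mathscr M(k,\tau,V)$ be the class of compact smooth $k$-dimensional submanifolds
without boundary, in any $\R^d$, with reach at least $\tau$ and volume at most $V$.

\begin{theorem}\label{thm:main}
Fix $k,\tau,V$. Let $d\to\infty$, and let $\M\in\mathscr M(k,\tau,V)$, $\eps$,
$N$, and $L$ depend on $d$ in such a way that $\M\subseteq\R^d$ and
\[
\min\{N,L\}\to\infty,\qquad \frac{\eps^{-k}}{d}\to\infty,\qquad
\frac{N^2L^2}{d\,\eps^{-k}}\to\infty,\qquad \ln(NL)=o(d).
\]
Then
\[
\Err=\big(\tfrac12+o(1)\big)\big(s_1(N/d)\,\eps\big)^\alpha .
\]
\end{theorem}

For instance, take $\alpha=1$, $\eps=d^{-2/k}$, $N=\lfloor d/2\rfloor$, and $L=d$.
The error is then $(\sqrt{2/3}+o(1))\eps$ for every manifold in the class. The
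lower bound in this example holds at any depth. Our upper bounds are derived from
non-asymptotic estimates that apply to every modulus of continuity.

The bound on the volume is essential in Theorem \ref{thm:main}. Without it, $s_2$
takes the place of $s_1$.

\begin{theorem}\label{thm:general}
Let $d\to\infty$, and let $\M,\eps,N,L,n$ depend on $d$. Suppose that the compact
set $\M\subseteq\R^d$ is covered by $n\ge2$ balls of radius $o(\eps)$, that
$\ln n=o(\min\{N,d\})$, and that $L/n^2\to\infty$. Then
\[
\Err\le\big(\tfrac12+o(1)\big)\big(s_2(N/d)\,\eps\big)^\alpha .
\]
Moreover, there are smooth closed curves $\Gamma_d\subseteq[\frac14,\frac34]^d$,
with length at most $d$ and reach at least an absolute positive constant, such
that equality holds for $\M=\Gamma_d$ if also $s_2(N/d)\eps\to0$ and
$\ln(NL)=o(d)$.
\end{theorem}

The last result concerns size. Let $W=N(d+1)+(L-1)N(N+1)+N+1$ be the number of
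parameters of the full architecture.

\begin{theorem}\label{thm:size}
Suppose that $\M$ contains $n$ points at mutual distance at least $4\eps$, and that
$\Err<\frac12(s\eps)^\alpha$ for some $s>0$.
\begin{enumerate}[(i)]
\item If $s<2$, then $W(d+L\ln W)\ge c(s)\,nd$, where $c(s)>0$ depends only on $s$.
\item If $s<\sqrt2$, then $WL\ln W\ge c\,n\exp\big((2-s^2)^2d/8\big)$, where $c>0$
is absolute.
\end{enumerate}
\end{theorem}

Part (ii) is a standard packing argument; the special role of the distance
$\sqrt2$ on a sphere goes back to Rankin \cite{Ran}. Part (i) needs a growth
estimate that is stronger than the one given by the VC-dimension.

Section \ref{sec:manifold} proves the lower bounds for manifolds and deduces
Theorem \ref{thm:main} from a non-asymptotic upper bound, Theorem \ref{thm:upper}.
Section \ref{sec:upper} proves that bound. Section \ref{sec:general} proves
Theorem \ref{thm:general}, and Section \ref{sec:conclusion} lists what remains open.

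\section{Approximation near a manifold of bounded geometry}\label{sec:manifold}

\subsection{Notations}\label{sec:notation}

\begin{itemize}
\item We write $\sigma(t)=\max\{t,0\}$. The closed ball with center $x$ and radius
$r$ is $\B(x,r)$, the coordinate vectors are $e_i$, and $\conv$ is the convex hull.
\item For a uniformly continuous $f:\R^d\to\R$, let
$\omega_f(r)=\sup\{|f(x)-f(y)|:|x-y|\le r\}$. Then
$\omega_f(tr)\le\lceil t\rceil\omega_f(r)$. A continuous function on $[0,1]^d$
extends to $\R^d$ with the same modulus, by composing it with the nearest-point
map onto the cube.
\item Our networks are evaluated on compact sets, so all intermediate values are
bounded. One neuron per layer can therefore \emph{carry} a value $t$, since
$t=\sigma(t+\Lambda)-\Lambda$ for large $\Lambda$.
\item For $\M\in\mathscr M(k,\tau,V)$, let $\Pi_p$ be the orthogonal projection
onto the tangent space at $p$. We use three known facts, valid for $p,p'\in\M$.
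\begin{enumerate}[(G1)]
\item $|(I-\Pi_p)(p'-p)|\le|p'-p|^2/(2\tau)$ \cite[Theorem 4.18]{Fed}.
\item $\|\Pi_p-\Pi_{p'}\|\le|p-p'|/\tau$ \cite[Corollary 3]{BLW}.
\item For $r\le\tau/4$, the set $\Pi_p(\M\cap\B(p,r))$ contains a $k$-dimensional
ball of radius $r/2$ \cite[Lemma 5.3 and its proof]{NSW}.
\end{enumerate}
Lifting a grid by (G3) shows that $\M$ contains at least $c(k,\tau)\eps^{-k}$
points at mutual distance at least $4\eps$.
\end{itemize}

\subsection{Proof of Theorem \ref{thm:main}}

The upper bound comes from the next theorem, whose constant does not depend on $d$.
Its first part is a routine chart argument, included to cover the case $N=o(d)$.

\begin{theorem}\label{thm:upper}
Given $k,\tau,V$ and $\eta\in(0,1)$, there is a constant $C_*$ with the following
property. Let $\M\in\mathscr M(k,\tau,V)$ lie in $\R^d$, let $0<\eps\le1/C_*$, let
$N,L\ge C_*$, and let $f$ be uniformly continuous on $\R^d$.
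\begin{enumerate}[(i)]
\item If $N^2L^2\ge C_*\eps^{-k}$, then some $\phi\in\NN(N,L)$ satisfies
\[
\|f-\phi\|_{L^\infty(\M_\eps)}\le(\tfrac12+\eta)\,\omega_f\big((2+\eta)\eps\big).
\]
\item If $N\ge\eta d$, $d\ge C_*\ln(1/\eps)$, and $N^2L^2\ge C_*d\,\eps^{-k}$, then
some $\phi\in\NN(N,L)$ satisfies
\[
\|f-\phi\|_{L^\infty(\M_\eps)}\le(\tfrac12+\eta)\,
\omega_f\big((s_1(N/d)+\eta)\eps\big).
\]
\end{enumerate}
\end{theorem}

The matching lower bound uses only that an FNN of width $N$ is a function of $N$
linear forms. It holds for every depth and every activation function.

\begin{theorem}\label{thm:kernel}
Let $\delta\in(0,\frac12)$ and $J=\lceil4/\delta\rceil$. Let $D\le d$ be odd with
$N\le D-2$. If $\M$ contains $JD$ points at mutual distance at least $4\eps$, then
there is $f\in\Hol$ such that
\[
\sup_{x\in\M_\eps}|f(x)-g(Px)|\ge\tfrac12\big((1-2\delta)\,s_1(N/D)\,\eps\big)^\alpha
\]
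for every $P\in\R^{N\times d}$ and every $g:\R^N\to\R$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By passing to subsequences, we may assume that $N/d\to\rho\in[0,\infty]$. The
hypotheses imply $\eps\to0$ and $\ln(1/\eps)=o(d)$. For the upper bound, apply
Theorem \ref{thm:upper}(i) if $\rho=0$, and Theorem \ref{thm:upper}(ii) with
$\eta<\rho$ otherwise. Then let $\eta\to0$.

For the lower bound, suppose first that $\rho<1$. Take the odd number
$D\in\{d-1,d\}$. For fixed $\delta$ and large $d$ we have
$c(k,\tau)\eps^{-k}\ge JD$, so Theorem \ref{thm:kernel} applies, and we let
$\delta\to0$. If $\rho\ge1$, then $s_1(N/d)\to\sqrt2$. Since $WL\ln W=e^{o(d)}$,
Theorem \ref{thm:size}(ii) gives $\Err\ge\frac12(s\eps)^\alpha$ for each fixed
$s<\sqrt2$ and large $d$.
\end{proof}

\subsection{Optimality of Theorem \ref{thm:upper}}\label{sec:lower}

We first prove Theorem \ref{thm:kernel}. Regard $\R^D$ as the span of
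$e_1,\dots,e_D$, and put $H_i=\{x\in\R^D:x_i=0\}$. The trace argument that opens
the next proof is familiar from compressed sensing \cite{CDD}.

\begin{lemma}\label{lem:kernel}
Let $\delta,J,D,N$ be as in Theorem \ref{thm:kernel}, and let $\rho=N/D$. There are
orthogonal decompositions $H_i=U_{ij}\oplus U_{ij}'$, for $i\le D$ and $j\le J$,
with the following property. For every $P\in\R^{N\times d}$ there are $i,j$ and a
unit vector $h=u+u'$, with $u\in U_{ij}$ and $u'\in U'_{ij}$, such that
\[
P\big(\sqrt{1-\rho}\,e_i+\sqrt\rho\,h\big)=0
\qquad\text{and}\qquad \big||u|^2-|u'|^2\big|\le\delta .
\]
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto $Z=\R^D\cap\ker P$. Then
$\sum_{i\le D}|\Pi e_i|^2=\dim Z\ge D-N\ge2$, so $|\Pi e_i|^2\ge1-\rho$ for some
$i$. The unit sphere of $Z$ is connected, so the $i$-th coordinate takes every
value between $\pm|\Pi e_i|$ on it. The value $\sqrt{1-\rho}$ gives a unit vector
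$h\in H_i$ with the first property.

Since $D$ is odd, we can identify $H_i$ with a product of two copies of
$\R^{(D-1)/2}$. Let $U(\vartheta)=\{(v\cos\vartheta,v\sin\vartheta)\}$, where $v$
ranges over $\R^{(D-1)/2}$. Its orthogonal complement is $U(\vartheta+\pi/2)$. For
$h=(h_1,h_2)$, the squared norms of the two components differ by
\[
(|h_1|^2-|h_2|^2)\cos2\vartheta+2\langle h_1,h_2\rangle\sin2\vartheta .
\]
This function of $\vartheta$ is $2$-Lipschitz and has a zero in $[0,\pi/2]$. Hence
we can take $U_{ij}=U(j\pi/(2J))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:kernel}]
Call the given points $c_{ij}$. Put $\rho=N/D$, $s=s_1(\rho)$, and
$\eps'=\eps/(1+\delta)$. Define
\begin{equation}\label{eq:shells}
\begin{split}
p&=\tfrac s2\sqrt{1-\rho},\qquad q=s\sqrt{\rho/2},\\
A_{ij}&=\big\{c_{ij}+\eps'(pe_i+qv):v\in U_{ij},\ 1-\delta\le|v|\le1+\delta\big\},\\
B_{ij}&=\big\{c_{ij}-\eps'(pe_i+qv'):v'\in U'_{ij},\ 1-\delta\le|v'|\le1+\delta\big\}.
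\end{split}
\end{equation}
Since $4p^2+2q^2=s^2$, orthogonality gives
$\dist(A_{ij},B_{ij})\ge(1-\delta)s\eps'\ge(1-2\delta)s\eps$. Since
$p^2+q^2=s^2(1+\rho)/4=1$, both sets lie in $\B(c_{ij},\eps)\subseteq\M_\eps$.
Different balls are at distance at least $2\eps\ge s\eps$. Thus
\[
f=\dist\big(\cdot\,,\textstyle\bigcup B_{ij}\big)^\alpha\in\Hol
\]
vanishes on every $B_{ij}$ and is at least $((1-2\delta)s\eps)^\alpha$ on every
$A_{ij}$.

Given $P$, take $i,j,u,u'$ from Lemma \ref{lem:kernel}. The vectors $v=\sqrt2u$ and
$v'=\sqrt2u'$ have norms in $[1-\delta,1+\delta]$. They define points $a\in A_{ij}$
and $b\in B_{ij}$ with
\[
a-b=\eps'(2pe_i+\sqrt2qh)=s\eps'\big(\sqrt{1-\rho}\,e_i+\sqrt\rho\,h\big)\in\ker P .
\]
So $g(Pa)=g(Pb)$, and the error at $a$ or at $b$ is at least $\frac12(f(a)-f(b))$.
\end{proof}

The proof of Theorem \ref{thm:size}(i) tests a network on exponentially many
points. The usual bound for $M$ points is $\exp(O(WL\ln(MW)))$ \cite{BMM,BHLM},
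which is too weak for this purpose. We remove the factor $L$ in front of $\ln M$ by
charging each pattern to at most $W$ of the points, in the spirit of Clarkson and
Shor \cite{CS}.

\begin{lemma}\label{lem:growth}
For any $x_1,\dots,x_M\in\R^d$, the number of patterns
$(1_{\{\phi(x_i)>0\}})_{i\le M}$ with $\phi\in\NN(N,L)$ is at most
$\exp\big(CW(\ln M+L\ln W)\big)$, where $C$ is absolute.
\end{lemma}

\begin{proof}
On these points every $\phi$ is realized by the full architecture, with a parameter
$\theta\in\R^W$. It has $S=NL+1$ units, counting the output. We use two classical
bounds for polynomials of degree at most $\ell$ in $W$ variables. A family of
$m\ge W$ of them has at most $(8e\ell m/W)^W$ sign vectors in $\{-,0,+\}^m$
(Warren's bound, see \cite{GJ}). The common zero set of any family has at most
$(2\ell)^W$ connected components \cite{Mil}.

\step{1}{Pass to general position.}
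Fix one witness $\theta$ for each pattern. After lowering its output bias slightly,
none of its outputs is zero. Now add a constant $\xi_{iu}$ to the pre-activation of
unit $u$ on input $x_i$. Choose these constants so small that all witnesses keep
their output signs, and algebraically independent over the field $\mathbb K$
generated by the coordinates of the inputs. Let $z_{iu}(\theta)$ be the perturbed
pre-activations, and let $Z(\theta)=\{(i,u):z_{iu}(\theta)=0\}$.

By induction on the layers, every $z_{iu}(\theta)$ and every $\xi_{iu}$ lies in the
field generated over $\mathbb K$ by $\theta$ and by those $\xi_{iu}$ with
$(i,u)\notin Z(\theta)$. Comparing transcendence degrees gives
$MS\le W+MS-|Z(\theta)|$. Hence $|Z(\theta)|\le W$ for every $\theta$.

\step{2}{Attach a component of an algebraic set to each pattern.}
Fix a pattern. Let $\Theta$ be the closed set of parameters whose perturbed outputs
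have the prescribed signs or vanish. Choose $\theta^*\in\Theta$ with
$Z=Z(\theta^*)$ maximal. For each of the at most $W$ inputs occurring in $Z$, freeze
the on/off states of the hidden units at $\theta^*$. This turns its pre-activations
into polynomials $p_{iu}$ of degree at most $L+1$. Let $Y$ be the connected
component containing $\theta^*$ of $\{\theta:p_{iu}(\theta)=0\text{ for }(i,u)\in Z\}$.

We claim that all $z_{iu}$ have constant sign in $\{-,0,+\}$ on $Y$. Let
$Y'\subseteq Y$ be the set where their signs agree with those at $\theta^*$. Near a
point of $Y'$, the nonzero $z_{iu}$ keep their signs. Induction on the layers then
gives $z_{iu}=p_{iu}$ at nearby points of $Y$, for all inputs occurring in $Z$.
So $Y'$ is open in $Y$. A limit point $\theta$ of $Y'$ lies in $\Theta$ and has
$Z(\theta)\supseteq Z$. Maximality gives $Z(\theta)=Z$, so $\theta\in Y'$. Thus
$Y'=Y$.

\step{3}{Count.}
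The component $Y$ determines the pattern except at the outputs that vanish on $Y$,
which leaves at most $2^W$ choices. There are at most $(MS+1)^W$ sets $Z$. Applying
Warren's bound one layer at a time, there are at most $(8eN(L+1))^{WL}$ choices of
frozen states. Finally, there are at most $(2L+2)^W$ components. The product of
these four numbers has the stated form.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:size}]
Let $c_1,\dots,c_n$ be the given points. If $A,B\subseteq\M_\eps$ are nonempty and
$\dist(A,B)\ge s\eps$, then some $\phi\in\NN(N,L)$ is positive on $A$ and negative
on $B$. To see this, approximate $\dist(\cdot,B)^\alpha-\frac12(s\eps)^\alpha$. In
particular, $\NN(N,L)$ shatters every $s\eps$-separated subset of $\M_\eps$. Its
VC-dimension is at most $CWL\ln W$ \cite{BHLM}.

(ii) Put $t=1-s^2/2$. Hoeffding's inequality and greedy selection give at least
$e^{t^2d/2}$ vectors $v\in\{\pm d^{-1/2}\}^d$ with pairwise inner products at most
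$t$. The points $c_i+\eps v$ are $s\eps$-separated, and the claim follows.

(i) Put $\delta=\frac12\sqrt{2-s}$. Let $T$ be a $\delta$-net of the unit sphere
with $|T|\le(3/\delta)^d$. For a unit vector $u$, let $T_u=T\cap\B(u,2\delta)$. Each
$v\in T_u$ has $\langle v,u\rangle\ge1-2\delta^2=s/2$, so $\dist(T_u,T_{-u})\ge s$.
Hence, for every tuple $(u_1,\dots,u_n)$ of unit vectors, some network is positive
on $\bigcup_i(c_i+\eps T_{u_i})$ and negative on $\bigcup_i(c_i+\eps T_{-u_i})$.

The tuples served by one pattern on $\bigcup_i(c_i+\eps T)$ form a product
$G_1\times\dots\times G_n$. If $u,u'\in G_i$, then $|u+u'|>\delta$, since otherwise
a net point within $\delta$ of $u$ would lie in $T_u\cap T_{-u'}$. So the cone
$[0,1]G_i$ has diameter at most $\sqrt{4-\delta^2}$. By the isodiametric
inequality, $G_i$ has normalized measure at most
$(1-\delta^2/4)^{d/2}\le e^{-\delta^2d/8}$. There must therefore be at least
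$e^{\delta^2nd/8}$ patterns, and Lemma \ref{lem:growth} gives
\[
\delta^2nd/8\le CW\big(\ln n+d\ln(3/\delta)+L\ln W\big).
\]
The points $c_i$ are shattered, so $\ln n\le C\ln W$. This proves (i).
\end{proof}

This shows that the size in Theorem \ref{thm:upper}(ii) is nearly optimal when
$N\asymp d$ and $\eps^{-k}\ge d^3$. The depth used there is of order
$L_0=\sqrt{\eps^{-k}/d}\ge d$. On the other hand $W\asymp d^2L$, so for any fixed
$s<2$ Theorem \ref{thm:size}(i) gives $L(d+L\ln(dL))\ge cL_0^2$. Hence
$L\ge cL_0/\ln(1/\eps)$ is necessary.

\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

\subsection{Key ideas of proving Theorem \ref{thm:upper}}

We divide $\M_\eps$ into $O(\eps^{-k})$ cells, each contained in a ball of radius
close to $\eps$. Using a constant on each cell gives part (i). To do better, the
network must tell apart level sets of $f$ inside a cell, and it sees only about $N$
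linear forms that are common to all cells. The next proposition shows that level
sets which are far enough apart are still separated by a hyperplane after a random
projection, whatever their shapes. It is the source of both functions in
\eqref{eq:s}.

\begin{proposition}\label{prop:sep}
Let $1\le m\le d$, $\rho=m/d$, and $\eta\in(0,1]$. Let $P$ consist of the first $m$
rows of a uniformly random element of $SO(d)$. Let $A,B\subseteq\R^d$ be nonempty
sets, each contained in a ball of radius $R$, and put $s=\dist(A,B)$. Assume that
\begin{enumerate}[(1)]
\item the two balls coincide and $s\ge(1+\eta)s_1(\rho)R$, or
\item $s\ge(1+\eta)s_2(\rho)R$.
\end{enumerate}
Then, with probability at least $1-2e^{-c\eta^2m}$, where $c>0$ is absolute,
\[
\dist(P\conv A,\,P\conv B)\ge\eta\sqrt\rho\,s/32 .
\]
\end{proposition}

Each separating hyperplane will be encoded by $O(d)$ bits. The second proposition
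retrieves many bits at once. It is a vector-valued variant of
\cite[Lemma 3.6]{SYZ}, based on the bit extraction of \cite{BMM}.

\begin{proposition}\label{prop:table}
Let $n,b,M,L$ be positive integers with $b\le M$ and $nb\le M^2L^2$. Every map from
$\{0,\dots,n-1\}$ to $\{0,1\}^b$ is implemented by a ReLU FNN of width $C_0M$ and
depth $C_0L$, where $C_0$ is absolute.
\end{proposition}

The following lemma turns separating hyperplanes into an approximant.

\begin{lemma}\label{lem:maxmin}
Let $S_1,\dots,S_q$ be nonempty bounded sets with $t_\mu\le f\le t_\mu+\Delta$ on
$S_\mu$. Let $P$ be a linear map, and let $w,\kappa>0$. Suppose that
$\dist(P\conv S_\mu,P\conv S_\nu)\ge\kappa$ whenever $t_\mu-t_\nu>w+\Delta$. Then
there are affine functions $\ell_{\mu\nu}$ such that
\[
\Big|f(x)-\max_\mu\min_\nu\ell_{\mu\nu}(Px)\Big|\le\frac w2+\Delta
\qquad\text{on }S_1\cup\dots\cup S_q .
\]
Moreover, $|\nabla\ell_{\mu\nu}|\le|t_\mu-t_\nu|/\kappa$ and
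$\inf_{PS_\mu}\ell_{\mu\nu}=t_\mu-w/2$.
\end{lemma}

\begin{proof}
If $t_\mu-t_\nu\le w+\Delta$, let $\ell_{\mu\nu}$ be the constant $t_\mu-w/2$.
Otherwise there is a unit vector $v$ such that $\langle v,y\rangle\le b-\kappa$ on
$PS_\nu$, where $b=\inf_{y\in PS_\mu}\langle v,y\rangle$. Put
\[
\ell_{\mu\nu}(y)=t_\mu-w/2+(t_\mu-t_\nu)(\langle v,y\rangle-b)/\kappa .
\]
Let $x\in S_\lambda$. Then $\ell_{\lambda\nu}(Px)\ge t_\lambda-w/2$ for all $\nu$,
and $\ell_{\mu\lambda}(Px)\le t_\lambda+w/2+\Delta$ for all $\mu$. The max--min lies
between these two numbers, while $f(x)\in[t_\lambda,t_\lambda+\Delta]$.
\end{proof}

We will always take $w=\omega_f(r)$. In that case
\begin{equation}\label{eq:far}
t_\mu-t_\nu>w+\Delta\quad\Longrightarrow\quad\dist(S_\mu,S_\nu)\ge r .
\end{equation}

Finally, we quote three results of \cite{SYZ}. They hold for all positive integers
$M$ and $L$.
\begin{enumerate}[(S1)]
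\item (Theorem 1.1.) Every $g\in C([0,1]^k)$ is uniformly within
$19\sqrt k\,\omega_g((ML)^{-2/k})$ of an FNN of width
$3^{k+3}\max\{k\lfloor M^{1/k}\rfloor,M+1\}$ and depth $12L+14+2k$.
\item (Proposition 3.1, rescaled.) For $\delta\in(0,\frac13]$, an FNN of width
$4M+3$ and depth $4L+5$ equals $i$ on $[i,i+1-\delta]$ for all integers
$0\le i<M^2L^2$.
\item (Lemma 3.5.) An FNN of width $7$ and depth $2L+1$ maps
$(\sum_{j=1}^L\theta_j2^{-j},\,l)$ to $\sum_{j\le l}\theta_j$ for all bits
$\theta_j$ and all $l\in\{1,\dots,L\}$.
\end{enumerate}

\subsection{Proof of Theorem \ref{thm:upper}}

We may assume that $f$ is not constant, so that $\omega_f(r)>0$ for $r>0$. In this
proof $C$ denotes constants that depend only on $k,\tau,V,\eta$. The constant $C_*$
is chosen last. Put $\gamma=\eta/100$ and $r_0=\gamma\tau/8$, and assume
$\eps\le r_0$.

\step{1}{Reduce to one chart.}
Local coordinates are a standard tool here; see, for example, \cite{SH}. Let
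$c_1,\dots,c_J$ be a maximal $r_0$-separated subset of $\M$. By (G3) and the volume
bound, $J\le C$. Let $\pi_j:\R^d\to\R^k$ be $\Pi_{c_j}$ written in an orthonormal
basis of the tangent space. Define
\[
\psi_j(x)=\max_l\big(|x-c_j|^2-|x-c_l|^2\big),\qquad
X_j=\{x\in\M_\eps:\psi_j(x)\le5r_0^2\}.
\]
Each $\psi_j$ is a nonnegative maximum of affine functions, and at every $x$ some
$\psi_j$ vanishes. Every $x\in\M_\eps$ is within $2r_0$ of some $c_l$, so
$X_j\subseteq\B(c_j,3r_0)$.

Let $x,x'\in X_j$ have nearest points $p,p'\in\M$. These lie in $\B(c_j,4r_0)$.
Since $\Pi_p(x-p)=0$, (G2) gives $|\pi_j(x-p)|\le\gamma\eps/2$, and likewise for
$x'$. By (G1) and (G2), $|(I-\Pi_{c_j})(p-p')|\le\gamma|p-p'|$. Therefore
\begin{equation}\label{eq:chart}
|p-p'|\le2|\pi_j(p-p')|\le2|\pi_j(x-x')|+2\gamma\eps .
\end{equation}

Suppose that networks $\phi_j$ have the required accuracy on $X_j$. Choose
$\Lambda>0$ so large that $\phi_j-5\Lambda r_0^2\le f$ on $\M_\eps$ for all $j$. Then
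$\phi=\max_j(\phi_j-\Lambda\psi_j)$ has the same accuracy on all of $\M_\eps$. The
maps $\psi_j$ and $\pi_j$ involve only $J(k+1)$ linear forms of $x$, which we
compute in the first layer and carry. We evaluate the $\phi_j$ one after another.
This adds $C$ to the width and multiplies the depth by $C$.

\step{2}{Prove part (i).}
Put $r=(2+\eta)\eps$ and $w=\omega_f(r)$. For $x,x'\in X_j$ and $u=|\pi_j(x-x')|$,
Equation \eqref{eq:chart} gives $|x-x'|\le(2+2\gamma)\eps+2u$. Treating the cases
$u\le\gamma\eps$ and $u>\gamma\eps$ separately, we obtain
$|f(x)-f(x')|\le w+Gu$ with $G=2w/(\gamma\eps)$. As in \cite[Lemma 4.1]{SYZ}, define
\[
g(y)=\sup_{x\in X_j}\big(f(x)-G|\pi_jx-y|\big)-w/2 .
\]
Then $g$ is $G$-Lipschitz, and $|f-g\circ\pi_j|\le w/2$ on $X_j$. The set $\pi_jX_j$
lies in a cube of side $6r_0$. By (S1), width $CM$ and depth $CL'$ approximate $g$
on this cube to within $CG(ML')^{-2/k}$. This is at most $\eta w$ once
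$(ML')^2\ge C\eps^{-k}$, which proves (i).

The remaining steps prove (ii).

\step{3}{Choose the cells and the projection.}
Put $h=\gamma\eps/\sqrt k$, $K=\lceil6r_0/h\rceil+1$, and $n=K^k\le C\eps^{-k}$. For
$a\in\{0,\dots,2k\}$ and $x\in X_j$, let
\[
t^{j,a}(x)=\frac{\pi_j(x-c_j)+3r_0\mathbf 1}{h}+\frac{a}{2k+1}\mathbf 1\in[0,K)^k,
\]
where $\mathbf 1=(1,\dots,1)$. A \emph{cell} is a nonempty set
$\{x\in X_j:\lfloor t^{j,a}(x)\rfloor=\beta\}$ with $\beta\in\{0,\dots,K-1\}^k$.
There are at most $Cn$ cells. By \eqref{eq:chart}, each lies in a ball of radius
$R=(1+4\gamma)\eps$.

Let $m=\min\{d,\lfloor(1-\gamma)N\rfloor\}$ and $\rho=m/d$. For $N\ge1/\gamma$ we
have $\rho\ge(1-2\gamma)\min\{N/d,1\}\ge\eta/2$. Put
\[
r=(s_1(N/d)+\eta)\eps,\qquad w=\omega_f(r),\qquad\Delta=\eta w/2 .
\]
Since $s_1$ is $1$-Lipschitz and at most $2$, we have $r\ge(1+\gamma)s_1(\rho)R$.

The oscillation of $f$ on a cell is at most $\omega_f(2R)\le2w$. So each cell is a
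union of $q=\lceil4/\eta\rceil$ nonempty sets $S_\mu$ as in Lemma \ref{lem:maxmin},
with repetitions allowed. Apply Proposition \ref{prop:sep}(1), with $\gamma$ in
place of $\eta$, to every pair in the same cell that satisfies \eqref{eq:far}. The
total failure probability is at most $Cne^{-c\gamma^2m}$. This is less than one,
because $m\ge\frac\eta2C_*\ln(1/\eps)$.

Fix a matrix $P$ that works for all these pairs. Lemma \ref{lem:maxmin} then applies
on every cell with $\kappa\ge\eps/C$. Each resulting affine function
$\ell=\ell_{\mu\nu}$, for a cell in $X_j$, satisfies
\begin{equation}\label{eq:bounds}
|\nabla\ell|\le Cw/\eps,\qquad|\ell(Pc_j)-f(c_j)|\le Cw/\eps .
\end{equation}
The second bound follows from the first, the last assertion of the lemma, and
$\omega_f(3r_0)\le Cw/\eps$.

\step{4}{Encode each affine function by $Cd$ bits.}
We use Kashin's theorem \cite{Kas}; see \cite{LV} for its use in quantization. It
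provides two orthonormal bases $u_1,\dots,u_m$ and $u_{m+1},\dots,u_{2m}$ of $\R^m$
such that every $v\in\R^m$ can be written as $\sum_ia_iu_i$ with
$|a_i|\le K_0|v|/\sqrt m$. Here $K_0$ is absolute.

Write $\nabla\ell$ in this form, and round each $a_i$ to a multiple of
$\Delta/(16\eps\sqrt m)$. By \eqref{eq:bounds}, each rounded coefficient has at most
$C$ possible values. The gradient changes by at most $\Delta/(8\eps)$. Keep the
value of $\ell$ at one point of the projected cell. That set has diameter at most
$4\eps$, so $\ell$ changes by at most $\Delta/2$ on it.

The new value at $Pc_j$ is still within $Cw/\eps$ of $f(c_j)$. Round it to a
multiple of $\Delta/2$, which takes $C\ln(1/\eps)\le Cd$ bits. After binary
expansion of all the rounded numbers, $\ell$ is within $\Delta$, on the projected
cell, of a function
\begin{equation}\label{eq:code}
\lambda_0+\sum_{i=1}^{T}\theta_i\lambda_i,\qquad\theta_i\in\{0,1\},\quad T\le Cd .
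\end{equation}
The affine functions $\lambda_i$ depend on $j$ but not on the cell. Replacing each
$\ell_{\mu\nu}$ by \eqref{eq:code} changes the max--min by at most $\Delta$. The
error on the cell is then at most $w/2+2\Delta=(\frac12+\eta)w$.

\step{5}{Assemble the network.}
For a large absolute constant $C_1$, put
\[
M=\lfloor\gamma N/(2C_1)\rfloor,\qquad b=\min\{M,d\},\qquad
L'=\lceil\sqrt{nd}/M\rceil .
\]
Then $b\ge d/C$ and $nb\le M^2L'^2$. The first layer also computes $y=Px$, and $m$
neurons carry it through the whole network.

Fix $j$ and $a$. Apply (S2), with $\delta=1/(2k+1)$, to the coordinates of
$t^{j,a}(x)$ one at a time. Call $a$ \emph{good} for $x\in X_j$ if no coordinate has
fractional part in $(1-\delta,1)$. In that case we obtain $\beta$, and hence the
index $\sum_i\beta_iK^{i-1}\in\{0,\dots,n-1\}$ of the cell containing $x$.

For each pair $(\mu,\nu)$, retrieve the bits in \eqref{eq:code} by Proposition
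\ref{prop:table}, in $\lceil T/b\rceil\le C$ successive groups. Indices that belong
to no cell are assigned zero bits. After each group, add its terms to a running
sum, using
\[
\theta\,\lambda_i(y)=\sigma\big(\lambda_i(y)+(2\theta-1)\Lambda'\big)-\Lambda'\theta
\qquad\text{for }\theta\in\{0,1\},\ |\lambda_i(y)|\le\Lambda' .
\]
The max--min of the $q^2$ sums is a number $\phi_{j,a}(x)$. It is within
$(\frac12+\eta)w$ of $f(x)$ whenever $a$ is good for $x$.

Each coordinate rules out at most one $a$, so at least $k+1$ of the $2k+1$ shifts
are good. Following the median idea of \cite{LSYZ}, let $\phi_j$ be the median of
$\phi_{j,0},\dots,\phi_{j,2k}$. It has the required accuracy on all of $X_j$.

We have used at most $C$ subnetworks in succession, each of width at most $C_1M$
and depth at most $CL'$. The maxima, minima, and medians involve at most $C$
numbers. Together with Step 1, the width is at most $m+C_1M+C\le N$. The depth is at
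most $C(1+\sqrt{d\eps^{-k}}/N)\le L$. Both inequalities hold when $C_*$ is large
enough. \qed

\subsection{Proof of Proposition \ref{prop:sep}}

Gordon's theorem \cite{Gor} tells when a random subspace misses a cone of known
Gaussian width. Here we know only that $A$ and $B$ are far apart. The next lemma
extracts what is needed from this fact, by coupling the two sets in two ways.

\begin{lemma}\label{lem:coupling}
Assume case $(i)$ of Proposition \ref{prop:sep}, where $i\in\{1,2\}$, with $R=1$.
Let $a\in A$, $b\in B$, and $\xi\in\R^d$ be jointly distributed random vectors.
Suppose that $-\xi$ has the same law as $\xi$ and that $\E|\xi|^2\le1$. Put
$g=|\E(a-b)|$ and $h=|\E\langle\xi,a-b\rangle|$. Then $g>0$ and
\[
\rho g^2-(1-\rho)h^2\ge\rho\big(s^2-s_i(\rho)^2\big).
\]
\end{lemma}

\begin{proof}
A tilde denotes subtraction of the mean. Let $v=\E|\tilde a|^2+\E|\tilde b|^2$, so
that $v\le2$. Since $\E\xi=0$, we have $h^2\le\E|\tilde a-\tilde b|^2\le2v\le4$.
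Independent copies of $a$ and $b$ are at distance at least $s$, which gives
\begin{equation}\label{eq:c1}
s^2\le g^2+v .
\end{equation}
In particular $g>0$, because $s>\sqrt2$.

By the symmetry of $\xi$, we can enlarge the probability space to contain $b'\in B$
such that $(-\xi,b')$ has the same law as $(\xi,b)$. Then
$\E\langle\xi,\tilde a+\tilde b'\rangle=\E\langle\xi,a-b\rangle$. The
Cauchy--Schwarz inequality, the parallelogram law, and $|a-b'|\ge s$ give
\begin{equation}\label{eq:c2}
h^2\le\E|\tilde a+\tilde b'|^2=2v-\E|\tilde a-\tilde b'|^2\le2v-s^2+g^2 .
\end{equation}

\case{1}{The balls coincide.}
Put their center at the origin. Then $v\le2-|\E a|^2-|\E b|^2\le2-g^2/2$. So
\eqref{eq:c1} and \eqref{eq:c2} give $g^2\ge2s^2-4$ and $h^2\le4-s^2$. Hence
\[
\rho g^2-(1-\rho)h^2\ge(1+\rho)s^2-4=(1+\rho)(s^2-s_1(\rho)^2)
\ge\rho(s^2-s_1(\rho)^2).
\]

\case{2}{The balls are arbitrary.}
Now \eqref{eq:c1} and \eqref{eq:c2} give $g^2\ge s^2-2$ and $g^2-h^2\ge s^2-4$. If
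$\rho\ge\frac12$, then
\[
\rho g^2-(1-\rho)h^2=(2\rho-1)g^2+(1-\rho)(g^2-h^2)\ge\rho s^2-2 .
\]
If $\rho\le\frac12$, then
\[
\rho g^2-(1-\rho)h^2=\rho(g^2-h^2)-(1-2\rho)h^2\ge\rho s^2-4(1-\rho).
\]
In both ranges the right side equals $\rho(s^2-s_2(\rho)^2)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sep}]
Scale so that $R=1$. We may assume that $A$ and $B$ are finite; the general case
follows by taking increasing finite subsets with dense unions. We may also assume
that $\eta^2m$ exceeds a large absolute constant, since otherwise the claim is empty
for small $c$. Every $z\in\conv A-\conv B$ has $|z|\le s+4\le4s$. Let $Q=P^TP$, a
uniformly random orthogonal projection of rank $m$, and let
\[
F=\min\{|Qz|:z\in\conv A-\conv B\}.
\]

\step{1}{Bound the second moment of $F$ from below.}
Choose convex weights on $A$ and on $B$ that attain the minimum and depend
measurably on $Q$. Given $Q$, draw $a$ and $b$ with these weights. Then
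$F=|Q\,\E(a-b\mid Q)|$. Write $\E(a-b)=gu$ with $|u|=1$; Lemma \ref{lem:coupling}
with $\xi=0$ shows that $g>0$. Decompose
\[
Qu=tu+\sqrt{\rho(1-\rho)}\,\xi,\qquad t=|Qu|^2,\quad\xi\perp u,
\]
taking $\xi=0$ if $\rho=1$. The variable $t$ has mean $\rho$ and variance
$2\rho(1-\rho)/(d+2)\le2\rho/d$. Since $\E(t-t^2)\le\rho(1-\rho)$, we have
$\E|\xi|^2\le1$. Conjugation by $2uu^T-I$ preserves the law of $Q$ and changes the
sign of $\xi$. So Lemma \ref{lem:coupling} applies to $a,b,\xi$.

By the Cauchy--Schwarz inequality,
\begin{align*}
\sqrt\rho\,(\E F^2)^{1/2}&\ge\E\langle Qu,a-b\rangle\\
&=\rho g+\E\big[(t-\rho)\langle u,\tilde a-\tilde b\rangle\big]
+\sqrt{\rho(1-\rho)}\,\E\langle\xi,a-b\rangle\\
&\ge\rho g-2\sqrt{2\rho/d}-\sqrt{\rho(1-\rho)}\,h .
\end{align*}
We have $g\le4s$ and $s^2-s_i(\rho)^2\ge\eta s^2/2$. Thus the lemma yields
\[
\sqrt\rho\,g-\sqrt{1-\rho}\,h\ge\frac{\rho(s^2-s_i(\rho)^2)}{2\sqrt\rho\,g}
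\ge\frac{\eta\sqrt\rho\,s}{16}.
\]
Therefore $(\E F^2)^{1/2}\ge\eta\sqrt\rho\,s/16-3/\sqrt d$.

\step{2}{Apply concentration of measure.}
For $d\ge3$, a function on $SO(d)$ that is $\Lambda$-Lipschitz in the
Hilbert--Schmidt norm deviates from its mean by more than $y$ with probability at
most $2\exp(-cdy^2/\Lambda^2)$ \cite[Theorem 5.17]{Mec}. Since $|Qz|=|Pz|$, this
applies to $F$ with $\Lambda=4s$. In particular, the standard deviation of $F$ is at
most $Cs/\sqrt d$, with $C$ absolute. Hence
\[
\E F\ge\sqrt\rho\,s\Big(\frac\eta{16}-\frac{C}{\sqrt m}\Big)
\ge\frac{3\eta\sqrt\rho\,s}{64}.
\]
Taking $y=\eta\sqrt\rho\,s/64$ proves the proposition.
\end{proof}

\subsection{Proof of Proposition \ref{prop:table}}

Let $q=\lceil M/b\rceil$, so that $qb\le2M$ and $n\le ML^2q$. Call the map $\Theta$,
and extend it by zero to larger integers. Write the input as
\[
i=i_1+ML\,i_2+ML^2\,i_3,\qquad0\le i_1<ML,\quad0\le i_2<L,\quad0\le i_3<q .
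\]
Two applications of (S2) with $\delta=1/(3ML^2)$ compute $\lfloor i/(ML)\rfloor$ and
$\lfloor i/(ML^2)\rfloor$. These determine $i_1,i_2,i_3$ linearly.

For $0\le l<q$ and $1\le\nu\le b$, define
\[
y_{l\nu}(i_1)=\sum_{j=0}^{L-1}2^{-j-2}\,\Theta_\nu(i_1+MLj+ML^2l).
\]
The functions $\sigma(i_1-a+1)$, for $0\le a<ML$, form a triangular basis for the
functions on $\{0,\dots,ML-1\}$. So every $y_{l\nu}$ is a linear combination of
them. We evaluate $M$ basis functions per layer and carry $qb$ running sums. This
computes all $y_{l\nu}(i_1)$ with width $O(M)$ and depth $O(L)$.

Each $y_{l\nu}(i_1)$ has $L+1$ binary digits. Apply (S3) to it with second arguments
$i_2+2$ and $i_2+1$, and subtract. The result is
$\theta_{l\nu}=\Theta_\nu(i_1+MLi_2+ML^2l)$. The $2qb$ copies of (S3) run in
parallel. Finally,
\[
\Theta_\nu(i)=\sum_{l=0}^{q-1}\sigma\big(\theta_{l\nu}-|i_3-l|\big),
\]
which takes two more layers of width $O(M)$. \qed

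\section{Approximation near a general set}\label{sec:general}

The charts in Section \ref{sec:upper} use a bounded number of linear forms. When
the volume is of order $d$, locating the input along the manifold can use up the
whole width. This section determines the resulting loss.

\subsection{The upper bound}

\begin{theorem}\label{thm:upper2}
For $\eta\in(0,1)$ there is $C=C(\eta)$ with the following property. Suppose that
$\M\subseteq\R^d$ is covered by $n$ balls of radius $\eta\eps$, that
$\min\{N,d\}\ge C\ln(2n)$, and that $L\ge Cn^2$. Then for every uniformly continuous
$f$ there is $\phi\in\NN(N,L)$ with
\[
\|f-\phi\|_{L^\infty(\M_\eps)}\le(\tfrac12+\eta)\,
\omega_f\big((1+\eta)^3s_2(N/d)\,\eps\big).
\]
\end{theorem}

\begin{proof}
Assume that $f$ is not constant, and let $m=\min\{d,N-2\}$. The function
$\rho\,s_2(\rho)$ is nondecreasing, so
\[
s_2(m/d)=s_2\big((N-2)/d\big)\le\tfrac{N}{N-2}\,s_2(N/d)\le(1+\eta)s_2(N/d).
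\]
Put $R=(1+\eta)\eps$, $r=(1+\eta)^3s_2(N/d)\eps$, $w=\omega_f(r)$, and
$\Delta=\eta w$. Then $r\ge(1+\eta)s_2(m/d)R$.

The set $\M_\eps$ is covered by $n$ balls of radius $R$, and $f$ oscillates by at
most $2w$ on each. Splitting by the value of $f$ gives $q\le3n/\eta$ sets $S_\mu$ as
in Lemma \ref{lem:maxmin}, each inside one ball. Apply Proposition
\ref{prop:sep}(2) to all pairs that satisfy \eqref{eq:far}. Since
$2q^2e^{-c\eta^2m}<1$, one matrix $P$ works for all of them. Lemma \ref{lem:maxmin}
gives a max--min of $q^2$ affine functions of $Px$ with the required accuracy.

To evaluate it, carry $Px$ with $m$ neurons and the running maximum $v$ with one
more. A further neuron updates the running minimum $u$ or the running maximum, by
$\min\{u,\ell\}=\ell-\sigma(\ell-u)$ or $\max\{u,v\}=v+\sigma(u-v)$. The width is
$m+2\le N$, and the depth is $O(q^2)$.
\end{proof}

\subsection{An extremal curve}

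Let $d\ge4$. Start at $(\frac14,\dots,\frac14)$ and take the steps
$\frac12e_1,\dots,\frac12e_d,-\frac12e_1,\dots,-\frac12e_d$. This is a simple closed
polygon of length $d$ along the edges of $[\frac14,\frac34]^d$, known as a Petrie
polygon of the cube. Round each corner within distance $\frac18$ of its vertex,
using congruent copies of one smooth, symmetric, convex planar arc. Call the
resulting curve $\Gamma_d$.

The curve lies in the cube and has length at most $d$. Edges without a common vertex
are at distance at least $\frac12$. So two points of $\Gamma_d$ at distance less
than $\frac14$ lie on a piece determined by four consecutive edges, and all such
pieces are congruent to one fixed smooth arc in $\R^4$. The reach is the largest
$\tau$ for which (G1) holds \cite[Theorem 4.18]{Fed}. It is therefore at least an
absolute positive constant.

For each $i\le d$, the curve contains a segment of length $\frac14$ parallel to
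$e_i$. These $d$ segments are at mutual distance at least $\frac18$.

\begin{theorem}\label{thm:curve}
Let $\delta,J,D,N$ be as in Theorem \ref{thm:kernel}, and put $s=s_2(N/D)$. If
$s\eps\le1/(16J)$, then there is $f\in\Hol$ such that
\[
\sup_{x\in(\Gamma_d)_\eps}|f(x)-g(Px)|\ge\tfrac12\big((1-2\delta)s\eps\big)^\alpha
\]
for every $P\in\R^{N\times d}$ and every $g:\R^N\to\R$.
\end{theorem}

\begin{proof}
Let $\rho=N/D$. For $i\le D$, choose points $c_{i1},\dots,c_{iJ}$ on the $i$-th
segment, spaced by $4s\eps$ and at least $s\eps$ from its ends. All the $c_{ij}$ are
then at mutual distance at least $4s\eps$. The sets attached to $c_{ij}$ below lie
within $(s/2+1)\eps\le\frac32s\eps$ of it. So sets attached to different points are
at distance at least $s\eps$.

\case{1}{$\rho\ge\frac12$, so that $s=\sqrt{2/\rho}$.}
Use the sets \eqref{eq:shells} with this value of $s$. Now $q=1$ and $p\le s/2$.
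Thus $A_{ij}$ and $B_{ij}$ lie within $\eps$ of the two points
$c_{ij}\pm\eps'pe_i$ of $\Gamma_d$. The rest of the proof of Theorem
\ref{thm:kernel} applies without change.

\case{2}{$\rho\le\frac12$, so that $s=2\sqrt{(1-\rho)/\rho}$.}
Let $A_i$ and $B_i$ be the parallel discs
\[
\big\{c_{i1}\pm\eps\big(\tfrac s2e_i+v\big):v\in H_i,\ |v|\le1\big\}.
\]
They lie in $(\Gamma_d)_\eps$ and are at distance $s\eps$. Put
$f=\dist(\cdot,\bigcup B_i)^\alpha$. Given $P$, take $i$ and $h$ from Lemma
\ref{lem:kernel}. The choice $v=h$ gives $a\in A_i$ and $b\in B_i$ with
\[
a-b=\frac{2\eps}{\sqrt\rho}\big(\sqrt{1-\rho}\,e_i+\sqrt\rho\,h\big)\in\ker P,
\]
while $f(a)-f(b)\ge(s\eps)^\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
The upper bound follows from Theorem \ref{thm:upper2} by letting $\eta\to0$. For the
lower bound, take the odd number $D\in\{d-1,d\}$. Since $s_2$ is nonincreasing and
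$\rho\,s_2(\rho)$ is nondecreasing, $s_2(N/D)/s_2(N/d)\to1$. Along a subsequence
with $N\le D-2$, apply Theorem \ref{thm:curve} and let $\delta\to0$. Along a
subsequence with $N>D-2$, we have $s_2(N/d)\to\sqrt2$, and Theorem
\ref{thm:size}(ii) applies as in the proof of Theorem \ref{thm:main}.
\end{proof}

We can now return to \eqref{eq:SYZ}. The approximant there is a function of
$d_\delta$ linear forms. Suppose that $d_\delta=o(d)$ and
$\eps\sqrt{d/d_\delta}\to0$. By Theorem \ref{thm:curve}, there is a $1$-Lipschitz
target on $(\Gamma_d)_\eps$ for which every such function has error at least
$(1-o(1))\eps\sqrt{d/d_\delta}$. This holds even if the projection is adapted to the
target. Among methods of this form, the first term of \eqref{eq:SYZ} is therefore
asymptotically optimal up to the factor $4/(1-\delta)$.

\section{Conclusion and future work}\label{sec:conclusion}

In the regimes of Theorems \ref{thm:main} and \ref{thm:general}, the ratio $N/d$
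determines the uniform error of ReLU FNNs near a manifold. The error is asymptotic to
$\frac12(s_1(N/d)\eps)^\alpha$ under bounded geometry, and to
$\frac12(s_2(N/d)\eps)^\alpha$ in the worst case. For Lipschitz targets and bounded
geometry there are two thresholds. Errors above $\eps$ by a fixed factor need a
width and depth independent of $d$. Errors below $\eps/\sqrt2$ by a fixed factor
need a size exponential in $d$.

Several questions remain. For $N\asymp d$ and $d\ll\eps^{-k}\ll d^3$, our upper and
lower bounds on the depth do not match. The depth in Theorem \ref{thm:general} has
not been optimized, and we have not described the passage from $s_1$ to $s_2$ as the
volume grows. We have also placed no bound on the weights. Finally, our lower bounds
use worst-case points of the neighborhood, so the $L^p$ error with $p<\infty$ needs
a separate analysis.

\end{document}
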